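# Improper Learning for Decentralized Non-Stochastic Control: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stochastic control of a partially observed linear system by a team of agents, each of which receives each sensor with its own delay. For a single controller, Simchowitz, Singh and Hazan obtained $\sqrt T$ regret through a convex parametrization, and asked what such parametrizations can do for distributed control. We determine whether sublinear regret is possible for every plant, every network with finite delays, and every class of uniformly stabilizing linear controllers.

The test is whether averages of the class's closed-loop responses can still be realized over the network. If they can, a deterministic algorithm has regret $O(\sqrt T)$. If they cannot, every learner, however nonlinear or randomized, has regret $\Omega(T)$ against adaptively chosen quadratic losses. Against oblivious losses a weaker condition suffices for learning, but the same test decides tractability. When it fails, no polynomial-time learner has vanishing average regret on $n$ copies of the plant unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even if some comparator has zero loss. For sparsity and delay constraints the test reduces to quadratic invariance. Thus the classical condition for convex synthesis is also necessary for learning by any method.

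## 1 Introduction

Over the past several years, regret minimization has supplied control theory with algorithms that need no statistical model of the disturbances. The setting, called *non-stochastic control*, is a linear system

$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+e_t, \tag{1.1}$$

with adversarial disturbances $w_t,e_t$ and adversarial convex losses. The total loss is not convex in the controller. Simchowitz, Singh and Hazan (2020) avoid this difficulty by improper learning. They optimize over responses to *Nature's y's*, the outputs that zero input would have produced. Computing these takes all inputs and outputs, so the method is centralized. Their paper ends by raising the distributed case.

In distributed control, non-convexity has a second source: one agent can use its input to signal to another (Witsenhausen, 1968). *Quadratic invariance* is the condition under which the usual parametrization stays convex (Rotkowitz and Lall, 2006; Lessard and Lall, 2016). This does not settle whether learning is possible without it. An improper learner may be nonlinear, may randomize, and may encode messages in its inputs. Witsenhausen's example shows that signaling of this kind can beat every linear controller.

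We settle the question using the *response hull* of a benchmark class: the controllers whose closed-loop responses are averages of responses in the class. The main findings are as follows.

1. Against adaptive losses, the minimax regret is $O(\sqrt T)$ if the network can implement the response hull, and $\Omega(T)$ otherwise (Theorem 2). No complexity assumption is involved.
2. Against oblivious losses, it is necessary and sufficient that the network implement the class itself (Theorem 3). Learning in polynomial time again requires the hull (Theorem 4).
3. For the class of all stabilizing controllers with a given sparsity and delay pattern, implementing the hull means containing the pattern's quadratically invariant closure (Theorem 1). For stable plants, this threshold is the same when the plant is unknown (Theorem 5).

**Organization:** The rest of this section gives the setting, results and related work. Section 2 states the assumptions and Section 3 defines the response hull. Section 4 contains the algorithm and main theorems. Sections 5–8 give the proofs, and Section 9 concludes.

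### 1.1 Problem Setting

**Dynamical Model:** The plant is (1.1), with $x_1=0$, $u_t\in\mathbb R^{d_u}$ and $y_t\in\mathbb R^{d_y}$. The pair $(A_\star,B_\star)$ is stabilizable, and $A_\star$ may be unstable. The plant is known, except in Theorem 5. We write $v_t=(y_t,u_t)$. All signals vanish at times $t\le0$.

**Interaction Model:** Agent $i$ chooses the coordinate $u_t^i$. A *network* is a matrix $\sigma\in\{0,\dots,D\}^{d_u\times d_y}$, where $D\ge1$. Sensor $l$ reaches agent $i$ after $\sigma_{il}$ rounds. A *learner* is any family of measurable rules

$$u_t^i=\mathsf{alg}_t^i\big(\omega,\ (y_s^l:\ s\le t-\sigma_{il}),\ \ell_1,\dots,\ell_{t-1}\big),$$

where $\omega$ is a shared random seed and $\ell_s$ is the loss function of round $s$.

An agent with several inputs corresponds to several equal rows of $\sigma$. If agents can relay messages, $\sigma_{il}$ is the delay of the fastest route. The bound $D$ may be large, as when data are pooled long after they could be used for feedback. Our algorithms use $\ell_s$ only from time $s+D$ on.

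**Policy Regret:** For a class $\Pi$ of controllers,

$$\mathrm{Regret}_T(\Pi)=\sum_{t=1}^T\ell_t(v_t)-\inf_{K\in\Pi}\sum_{t=1}^T\ell_t(v_t^K),$$

where $v^K$ is the trajectory of $K$ under the realized disturbances.

**Loss and Noise Regimes:** An *oblivious* adversary chooses disturbances and losses independently of the learner's actions. An *adaptive* adversary may choose $\ell_t$ after seeing $u_1,\dots,u_{t-1}$, but does not see $\omega$. Its disturbances remain oblivious. This is the fully adversarial regime of Simchowitz, Singh and Hazan.

### 1.2 Contributions

Let $\mathcal S_\sigma$ be the linear controllers that the network can implement. Table 1 summarizes the characterization.

| Setting | Condition | Regret if it holds | Regret if it fails |
|---|---|---|---|
| Adaptive losses, or deterministic learner (Theorem 2) | $\mathrm{hull}(\Pi)\subseteq\mathcal S_\sigma$ | $O(\sqrt T)$ | $\Omega(T)$ |
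| Oblivious losses, unlimited computation (Theorem 3) | $\Pi\subseteq\mathcal S_\sigma$ | $\widetilde O(\sqrt T)$ | $\Omega(T)$ |
| Oblivious losses, polynomial time, $n$ copies (Theorem 4) | $\mathrm{hull}(\Pi)\subseteq\mathcal S_\sigma$ | $O(\sqrt T)$ | $\Omega(T)$ at polynomial horizons, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ |

*Table 1: When decentralized non-stochastic control is possible.*

The lower bounds apply to every plant, network and class that fail the condition. We do not design a hard plant, and the disturbance is i.i.d. uniform sensor noise. All three follow from one inequality (Lemma 6.1): a team whose outputs stay near a given linear closed loop conveys almost no information beyond what that loop already carries.

### 1.3 Prior Work

**Online Control.** Agarwal et al. (2019) introduced the non-stochastic problem, and Hazan, Kakade and Singh (2020) treated unknown systems. Simchowitz, Singh and Hazan (2020) and Simchowitz (2020) handled partial observation. Xu (2026) characterizes learnability for general policy classes when one controller sees the whole state. Our upper bounds borrow his idea of tracking a counterfactual trajectory. The new difficulty is that no agent knows the current point of that trajectory.

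**Convex Parametrizations under Information Constraints.** Ho and Chu (1972) introduced partial nestedness, and Rotkowitz and Lall (2006) quadratic invariance. Its form for delays is due to Rotkowitz, Cogill and Lall (2010), and the closure used below to Rotkowitz and Martins (2012). Lessard and Lall (2016) proved that quadratic invariance is necessary for convexity of the set of Youla parameters. The case $\sigma=\tau$ of Theorem 1 is essentially their result. Wang, Matni and Doyle (2019) and Furieri et al. (2020) give convex restrictions beyond quadratic invariance. These works concern linear designs and do not limit nonlinear learners.

**Learning Decentralized Controllers.** Ye et al. (2022) obtain $\sqrt T$ regret for partially nested LQR with Gaussian noise. For other patterns they compete with a particular suboptimal controller. Ghai et al. (2022) and Chang and Shahrampour (2023) allow adversarial disturbances, using convex disturbance-based policies. We know of no earlier necessary and sufficient condition for decentralized non-stochastic control.

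**Computational Hardness.** Papadimitriou and Tsitsiklis (1986), Blondel and Tsitsiklis (1997) and Olshevsky (2019) prove hardness of decentralized design by encoding an instance in the plant or the noise distribution. Our reduction uses the link between two-prover games and quadratic programming (Feige and Lovász, 1992; Bellare and Rogaway, 1995), together with the long code (Bellare, Goldreich and Sudan, 1998).

**Online Learning.** We use standard online convex optimization (Shalev-Shwartz, 2012), the movement argument of Anava, Hazan and Mannor (2015), and the low-switching algorithm of Geulen, Vöcking and Winkler (2010). Coordination through commonly known data follows Nayyar, Mahajan and Teneketzis (2013).

## 2 Assumptions and Regret Benchmark

**Assumption 1 (Bounded Noise).** $\|w_t\|_\infty,\|e_t\|_\infty\le1$ for all $t$.

**Assumption 2 (Sub-quadratic Losses).** Each $\ell_t$ is convex, $0\le\ell_t(v)\le L(1+\|v\|^2)$, and
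$$|\ell_t(v)-\ell_t(v')|\le L(1+\|v\|+\|v'\|)\,\|v-v'\|.$$

A *Markov operator* is a sequence of matrices $H=(H^{[k]})_{k\ge0}$, called its taps. It acts by $(Hz)_t=\sum_kH^{[k]}z_{t-k}$. Products and inverses are those of formal power series. A *linear controller* is a Markov operator $K$, and it plays $u=Ky$. This includes all linear dynamic controllers.

**Definition 2.1 (Patterns).** For $\tau\in\{0,1,\dots,\infty\}^{d_u\times d_y}$, let
$$\mathcal S_\tau=\{K:\ K^{[k]}_{il}=0\text{ whenever }k<\tau_{il}\}.$$
Infinite entries express sparsity constraints.

**Definition 2.2 (Benchmark Classes).** A controller is $(\kappa,\rho)$-*stable* if its closed-loop response $\Phi$, from $(w,e)$ to $(x,y,u)$, satisfies $\|\Phi^{[k]}\|_{\mathrm{op}}\le\kappa\rho^k$ for all $k$. We fix $\kappa\ge1$ and $\rho\in(0,1)$. A *benchmark class* $\Pi$ is any nonempty set of $(\kappa,\rho)$-stable controllers. The class $\Pi_\tau$ consists of all such controllers in $\mathcal S_\tau$.

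All these controllers satisfy $\|v_t^K\|\le R$ for a common constant $R\ge1$. For statements about $\Pi_\tau$ we assume that the stability requirement leaves some room.

**Assumption 3.** Some $K_0\in\mathcal S_\tau$ is $(\kappa_0,\rho_0)$-stable with $\kappa_0<\kappa$ and $\rho_0<\rho$.

For a stable plant, $K_0=0$ works once $\kappa$ and $\rho$ are large enough.

To discuss running time we need problems of growing size.

**Definition 2.3 ($n$ Copies).** The $n$-copy problem has $n$ copies of the plant, coupled only through the losses. Agent $i$ sets input $i$ of every copy and reads sensor $l$ of every copy with delay $\sigma_{il}$. The benchmark $\Pi^n$ assigns a member of $\Pi$ to each copy. Norms and inner products, including those in Assumption 2, are averaged over copies:
$$\|v\|^2=\frac1n\sum_{c=1}^n\|v_c\|_2^2.$$

Constants $C,C_1,c_0,T_0$ may depend on the plant, $\Pi,\sigma,D,\kappa,\rho$ and $L$. They never depend on $T$ or $n$.

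## 3 Disturbance Responses over a Network

Let $G^{[0]}=0$ and $G^{[k]}=C_\star A_\star^{k-1}B_\star$. Nature's y's are $y^{\mathrm{nat}}=y-Gu$, and they do not depend on the inputs. A controller $K$ produces $u=My^{\mathrm{nat}}$, where the *response* $M$ and the controller determine each other:

$$M(K)=\sum_{k\ge0}(KG)^kK,\qquad K(M)=M(I+GM)^{-1}=\sum_{k\ge0}(-MG)^kM. \tag{3.1}$$

Each tap in (3.1) is a finite sum, since $G^{[0]}=0$. The trajectory $(x^M,y^M,u^M)$ and the operator $\Phi(M)$ are affine in $M$. Hence the $(\kappa,\rho)$-stable responses form a convex set.

**Definition 3.1 (Response Hull).** $\mathrm{hull}(\Pi)=\{K(M):\ M\in\mathrm{conv}\,M(\Pi)\}$.

**Example 3.1 (Signaling).** Let $y_t^1=e_t^1$ and $y_t^2=u_{t-1}^1+e_t^2$. Let each agent see its own sensor at once, and let $\sigma_{21}\ge2$. Local gains $(k_1,k_2)$ give
$$u_t^1=k_1e_t^1,\qquad u_t^2=k_2e_t^2+k_1k_2e_{t-1}^1.$$
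Averaging the responses of $(1,1)$ and $(-1,-1)$ gives $u_t^1=0$ and $u_t^2=e_{t-1}^1$. Agent 2 must now act on a message that was never sent.

More generally, a mixture of gain pairs has $K^{[1]}_{21}=\mathrm{Cov}(k_1,k_2)$. So the hull of a class of gain pairs lies in $\mathcal S_\sigma$ exactly when one of the two gains is constant over the class.

For $\Pi_\tau$, the hull condition is a shortest-path computation. Let $p_{lj}=\min\{k:G^{[k]}_{lj}\ne0\}\in\{1,\dots,\infty\}$ be the time that input $j$ takes to reach sensor $l$.

**Definition 3.2 (Closure).** Form a directed graph with an edge of length $\tau_{il}$ from sensor $l$ to agent $i$, and an edge of length $p_{lj}$ from agent $j$ to sensor $l$. Let $\bar\tau_{il}$ be the distance from $l$ to $i$. The pattern $\tau$ is *quadratically invariant* if $\bar\tau=\tau$.

In words, quadratic invariance says that no route through the plant is faster than the direct link.

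**Theorem 1 (The Hull of a Pattern).** *Under Assumption 3, with inequalities read entrywise,*
$$\Pi_\tau\subseteq\mathcal S_\sigma\iff\sigma\le\tau,\qquad\qquad\mathrm{hull}(\Pi_\tau)\subseteq\mathcal S_\sigma\iff\sigma\le\bar\tau.$$

The proof is in Section 8.1.

## 4 Algorithmic Description & Main Results

**Common Record:** At time $t$, every agent knows $\omega$, $y_{1:t-D}$ and $\ell_{1:t-D}$. This record determines $u_{1:t-D}$, and hence $y^{\mathrm{nat}}_{1:t-D}$. It therefore determines the counterfactual losses
$$f_s(M)=\ell_s(v_s^M),\qquad s\le t-D.$$

**Algorithm:** A base learner produces responses $N_1,N_2,\dots$, where $N_s$ depends on $\omega$ and $f_1,\dots,f_{s-1}$. Set $N_s=N_1$ for $s<1$. The agents apply the current controller to real observations at short lags and to simulated observations at long lags.

> **Algorithm 1 (Decentralized Response Tracking).** In round $t$, every agent does the following.
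>
> 1. From the common record, compute $M_t=N_{t-D+1}$, $K_t=K(M_t)$, and the correction $u_t^{\mathrm{corr}}$ of (5.3).
> 2. Play its own coordinate of
> $$u_t=\sum_{k<D}K_t^{[k]}y_{t-k}+\sum_{k\ge D}K_t^{[k]}y^{M_t}_{t-k}+u_t^{\mathrm{corr}}. \tag{4.1}$$

The last two terms of (4.1) are functions of the common record. The first is available to the relevant agent whenever $K_t\in\mathcal S_\sigma$.

### 4.1 Main Results for Learnability

**Theorem 2 (Main Result for Adaptive Losses).** *Fix a plant, a network $\sigma$ and a benchmark class $\Pi$.*

*(a) If $\mathrm{hull}(\Pi)\subseteq\mathcal S_\sigma$, a deterministic instance of Algorithm 1 has $\mathrm{Regret}_T(\Pi)\le C\sqrt T$ on every sequence satisfying Assumptions 1 and 2.*

*(b) Otherwise there are $c_0>0$ and an adaptive adversary against which every learner has $\mathbb E\,\mathrm{Regret}_T(\Pi)\ge c_0T$ for all $T\ge T_0$. The adversary uses $w_t=0$, i.i.d. uniform $e_t$, and a fixed multiple of the losses $\|v-z_t\|^2$, with bounded targets $z_t$.*

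An oblivious adversary can simulate a deterministic learner. So (b) also applies to deterministic learners under oblivious losses. With randomization, the threshold moves.

**Theorem 3 (Main Result for Oblivious Losses).** *(a) If $\Pi\subseteq\mathcal S_\sigma$, a randomized instance of Algorithm 1 has $\mathbb E\,\mathrm{Regret}_T(\Pi)\le C\sqrt T\log(2T)$ against every oblivious adversary.*

*(b) Otherwise some oblivious adversary forces every learner to have expected regret at least $c_0T$ for all $T\ge T_0$, where $c_0>0$.*

### 4.2 Main Results for Efficient Learning

Theorem 3(a) enumerates a cover of the class, which has exponential size on $n$ copies. Here a *polynomial-time* learner is a randomized Turing machine. It reads polynomially many bits of each observation and of each coefficient describing a loss. The losses are assumed to have efficiently computable values and subgradients.

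**Theorem 4 (Computational Dichotomy).** *Fix a plant, a network $\sigma$ and a finite benchmark class $\Pi$, with all state-space matrices rational.*

*(a) If $\mathrm{hull}(\Pi)\subseteq\mathcal S_\sigma$, a deterministic polynomial-time learner has $\mathrm{Regret}_T(\Pi^n)\le C\sqrt T$ for all $n$.*

*(b) Otherwise there are $c_0>0$ and $T_0$ with the following property. Let $T(n)\ge T_0$ be any polynomial. If a polynomial-time learner has $\mathbb E\,\mathrm{Regret}_{T(n)}(\Pi^n)\le c_0T(n)$ against oblivious adversaries for all large $n$, then $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even if the guarantee is required only when some member of $\Pi^n$ has zero loss.*

Part (b) thus excludes competing within any multiplicative factor. It extends to every larger class that contains $\Pi$.

For pattern classes and stable plants, the positive side is polynomial in all parameters, and the plant need not be known. Below, $\mathrm{poly}$ denotes a polynomial in $d_u,d_y,\kappa,(1-\rho)^{-1},R_{\mathrm{nat}}$ and $L$.

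**Theorem 5 (Stable Systems, Known or Unknown).** *Suppose that $\|G^{[k]}\|_{\mathrm{op}}\le\kappa\rho^k$, that $\|y_t^{\mathrm{nat}}\|\le R_{\mathrm{nat}}$ with $R_{\mathrm{nat}}\ge1$, and that $\sigma\le\bar\tau$. A deterministic polynomial-time learner has regret at most $\mathrm{poly}\cdot\sqrt{DT}$ against $\Pi_\tau$. If it knows these bounds but not $G$, it can attain $\mathrm{poly}\cdot(\sqrt{DT}+T^{2/3}\log T)$.*

**Corollary 4.1.** *Under Assumption 3, the following are equivalent.*

1. *$\sigma\le\bar\tau$. For $\sigma=\tau$, this is quadratic invariance.*
2. *Some learner has $o(T)$ expected regret against $\Pi_\tau$ under adaptive losses.*
3. *Some deterministic learner has $o(T)$ regret against $\Pi_\tau$.*

*If the plant is stable and rational, $K_0=0$, and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, they are also equivalent to:*

4. *Some polynomial-time learner has expected regret $n^{O(1)}T^{1-\Omega(1)}$ against $\Pi_\tau^n$ under oblivious losses.*

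*Proof.* Theorems 1 and 2 give the first three equivalences. Theorem 5, applied to the $n$-copy plant, gives (1)$\Rightarrow$(4). If (1) fails, the proof of Theorem 1 supplies two rational members of $\Pi_\tau$ whose hull leaves $\mathcal S_\sigma$. Apply Theorem 4(b) to this pair. ∎

## 5 Analysis of the Upper Bounds

Measure the distance between responses by
$$\|M-M'\|^2=\sum_k\rho^{-k}\|\Phi(M)^{[k]}-\Phi(M')^{[k]}\|_{\mathrm F}^2.$$
The $(\kappa,\rho)$-stable responses form a compact convex set in this Hilbert metric. By Cauchy–Schwarz, the trajectories of $M$ and $M'$ differ by at most $C\|M-M'\|$ at every time. So each $f_t$ is bounded, convex and $C$-Lipschitz.

### 5.1 Tracking an Unobserved Reference

**Lemma 5.1 (Tracking).** *Suppose that every $M_t$ is $(\kappa,\rho)$-stable and $K_t\in\mathcal S_\sigma$. Then Algorithm 1 respects the network, and there is a constant $\varrho<1$ such that*
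$$\|v_t-v_t^{M_t}\|\le C\sum_{s=2}^t\varrho^{t-s}\|M_s-M_{s-1}\|.$$

*Proof.* Put $\delta_t=x_t-x_t^{M_t}$ and $\nu_t=u_t-u_t^{M_t}$. Write $(\mathcal K\delta)_t=\sum_{k<D}K_t^{[k]}C_\star\delta_{t-k}$. Subtracting $u_t^{M_t}=\sum_kK_t^{[k]}y_{t-k}^{M_t}$ from (4.1) gives

$$\delta_{t+1}=A_\star\delta_t+B_\star\nu_t+\zeta_t,\qquad\nu_t=(\mathcal K\delta)_t+\zeta_t'+u_t^{\mathrm{corr}}, \tag{5.1}$$

where
$$\zeta_t=x_{t+1}^{M_t}-x_{t+1}^{M_{t+1}},\qquad\zeta_t'=\sum_{k<D}K_t^{[k]}\big(y_{t-k}^{M_{t-k}}-y_{t-k}^{M_t}\big).$$
By (3.1), the taps $K_t^{[k]}$ with $k<D$ are bounded by a constant. Hence
$$\|\zeta_t\|\le C\|M_{t+1}-M_t\|,\qquad\|\zeta_t'\|\le C\sum_{t-D<s\le t}\|M_s-M_{s-1}\|.$$

Both $\zeta_s$ and $\zeta_s'$ can be computed from the common record at time $s+D$. For $\zeta_s$, the unknown disturbances cancel:
$$\zeta_s=\sum_{j\le s}A_\star^{s-j}B_\star\big(u_j^{M_s}-u_j^{M_{s+1}}\big).$$

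We let the error created at time $s$ evolve freely until it is common knowledge, and then stabilize it. Fix $F$ with $A_\star+B_\star F$ stable. Define $\delta_t^s=0$ for $t\le s$ and $\nu_t^s=0$ for $t<s$. For $t\ge s$, let

$$\delta_{t+1}^s=A_\star\delta_t^s+B_\star\nu_t^s+\zeta_s\mathbb 1_{t=s},\qquad
\nu_t^s=\begin{cases}(\mathcal K\delta^s)_t+\zeta_s'\mathbb 1_{t=s},&t<s+D,\\ F\delta_t^s,&t\ge s+D.\end{cases} \tag{5.2}$$

The correction is

$$u_t^{\mathrm{corr}}=\sum_{s\le t-D}\big(F\delta_t^s-(\mathcal K\delta^s)_t\big), \tag{5.3}$$

which is a function of the common record at time $t$.

Summing (5.2) over $s$ gives (5.1). Therefore $\delta=\sum_s\delta^s$ and $\nu=\sum_s\nu^s$. Each component grows by at most a constant factor during its first $D$ steps, and decays geometrically afterwards. The term $\zeta_s$ first appears at time $s+1$. Since $v_t-v_t^{M_t}=(C_\star\delta_t,\nu_t)$, the bound follows. ∎

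### 5.2 Proofs of Theorems 2(a), 3(a) and 4(a)

Decompose the regret as

$$\underbrace{\sum_t\big(\ell_t(v_t)-f_t(M_t)\big)}_{\text{tracking error}}+\underbrace{\sum_t\big(f_t(M_t)-f_t(N_t)\big)}_{\text{delay error}}+\underbrace{\sum_tf_t(N_t)-\inf_{M\in M(\Pi)}\sum_tf_t(M)}_{\text{base regret}}. \tag{5.4}$$

Lemma 5.1 shows that $v_t$ is bounded. By Assumption 2, the first two terms are then at most $C\sum_t\|N_{t+1}-N_t\|$. It remains to choose the base learner.

*Theorem 2(a).* Let $\mathcal M$ be the closed convex hull of $M(\Pi)$. The taps of $K(M)$ are continuous in $M$, so $K(\mathcal M)\subseteq\mathcal S_\sigma$. Follow-the-regularized-leader on $\mathcal M$, with regularizer $\|M-N_1\|^2/(2\eta)$, has regret at most $C(\eta^{-1}+\eta T)$ and moves at most $C\eta$ per round (Shalev-Shwartz, 2012). Take $\eta=T^{-1/2}$. ∎

*Theorem 3(a).* Taps beyond $C\log(2T)$ contribute at most $1/(4T)$ to any distance. So $M(\Pi)$ contains a $1/T$-net $\mathcal N$ with $\log|\mathcal N|\le C\log^2(2T)$. For bounded oblivious losses, the shrinking dartboard algorithm has expected regret and expected number of switches $O(\sqrt{T\log|\mathcal N|})$ (Geulen, Vöcking and Winkler, 2010). Run it on $\mathcal N$ with the shared seed, and apply (5.4). ∎

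*Theorem 4(a).* Give each copy a vector of mixture weights over $\Pi$. In the averaged norm, the product of these simplices has diameter at most $\sqrt2$. The losses are $C$-Lipschitz in the weights, because every copy has bounded trajectories. Projected subgradient descent thus has regret $C(\eta^{-1}+\eta T)$ and moves at most $C\eta$ per round. Apply Lemma 5.1 to each copy, combine the copies by Minkowski's inequality, and use (5.4) with $\eta=T^{-1/2}$.

Rounding the weights to polynomially many bits adds $O(1)$ regret, and rounding of observations can be absorbed into $e_t$. The remaining operations are rational linear recursions, so the running time is polynomial. ∎

## 6 Linear Regret outside the Hull Condition

Assume that $\mathrm{hull}(\Pi)\not\subseteq\mathcal S_\sigma$. Then some finite mixture of responses has a controller with a forbidden nonzero entry. By continuity we may take the weights rational, and by repeating responses we may take them equal. So there are $M_1,\dots,M_q\in M(\Pi)$ and indices $i,l,r$ with

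$$M_\star=\frac1q\sum_{j=1}^qM_j,\qquad K_\star=K(M_\star),\qquad(K_\star^{[r]})_{il}\ne0,\qquad r<\sigma_{il}. \tag{6.1}$$

In Sections 6 and 7, $M_j$ refers to this list. Write $v^\star=(y^\star,u^\star)$ for the trajectory of $M_\star$. We work with $n$ copies, since Section 7 needs that case.

### 6.1 The Price of Signaling

Let $w_t=0$, and let all coordinates of all $e_t$ be independent and uniform on $[-1,1]$. Then $y^{\mathrm{nat}}=e$.

Divide time into episodes of length $m=r+1$. In each episode the adversary draws an independent, uniformly random *check time* $\theta$. In every other round, the loss is a fixed default function.

Fix one episode and number its rounds $0,\dots,r$. Condition on $\omega$ and on everything before the episode. The *unchecked run* is the learner's trajectory when it is shown the default loss throughout the episode. It is independent of $\theta$, and it agrees with the real run up to and including the input of round $\theta$. We analyze this run, in which the loss functions reveal nothing about the current noise.

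Let $d=md_y$. Let $\Gamma\in\mathbb R^{d\times d}$ be the block Toeplitz matrix of the first $m$ taps of $I+GM_\star$. It is lower triangular with unit diagonal. During the episode, copy $c$ satisfies
$$y_c^\star=\Gamma e_c+\bar y_c,$$
where $\bar y_c$ is fixed by the past. Let $V_c^\star$ be coordinate $i$ of $u^\star$ in copy $c$ and round $r$. Since $M_\star=K_\star(I+GM_\star)$,

$$V_c^\star=\sum_{s=0}^r\big(K_\star^{[r-s]}(\Gamma e_c)_s\big)^i+\text{a term fixed by the past}. \tag{6.2}$$

For $z\in\mathbb R^d$, let $z^\circ$ be the coordinate for sensor $l$ in round $0$. We call it *hidden*, because agent $i$ has not received it by round $r$.

Choose $b\in(0,1]$ such that the cube $\mathcal B=[-b,b]^d$ lies in $\Gamma[-1,1]^d$. Define
$$\varphi(z)=\mathrm{sign}\big((K_\star^{[r]})_{il}\big)\,z^\circ\,(b-\|z\|_\infty)_+,\qquad\xi_c=\varphi(\Gamma e_c).$$
The function $\varphi$ is Lipschitz, bounded by $1$, supported on $\mathcal B$, and odd in $z^\circ$. The density of $\Gamma e_c$ is constant on $\mathcal B$. Hence $\xi_c$ has mean zero and is uncorrelated with every coordinate of $\Gamma e_c$ except the hidden one. By (6.2),

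$$\mathbb E\langle\xi,V^\star\rangle=\beta>0, \tag{6.3}$$

where $\beta$ depends on neither $n$ nor the past.

The next lemma says that agent $i$ can correlate with $\xi$ only if the team moves the outputs away from $y^\star$.

**Lemma 6.1 (Price of Signaling).** *Let $Y_c=\Gamma e_c+\Delta_c$ for each copy $c$. Suppose that the round-$s$ perturbation $\Delta_s$, taken across all copies, is a function of $e_0,\dots,e_{s-1}$. Let $V\in\mathbb R^n$ be a function of $Y$ that ignores the hidden coordinates $Y_1^\circ,\dots,Y_n^\circ$. If $\varepsilon=\sum_s\mathbb E\|\Delta_s\|$ and $\mathbb E\|V\|^2$ are finite, then*
$$|\mathbb E\langle\xi,V\rangle|\le C_1\,\varepsilon^{1/4}\big(\mathbb E\|V\|^2\big)^{1/2}.$$

*Proof.* **Step 1: $Y$ is close to a product law.** We have $Y_s=e_s+(\text{a function of }e_{<s})$. So $Y_{<s}$ determines $e_{<s}$, and given $Y_{<s}$, the vector $Y_s$ is uniform on a translate of the noise cube. Thus $Y$ has density at most $2^{-dn}$. Since $\det\Gamma=1$, the same holds for $W$, where $W_c=\Gamma^{-1}Y_c=e_c+\Gamma^{-1}\Delta_c$.

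For $h>0$, let $\mathbb Q$ be the law under which the coordinates of $W$ are independent with density
$$\frac{\exp(-(|x|-1)_+/h)}{2+2h}.$$
Let $\mathbb P$ be the true law. As $\|e\|_\infty\le1$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le dn\log(1+h)+\frac1h\sum_c\mathbb E\|\Gamma^{-1}\Delta_c\|_1\le Cn\Big(h+\frac\varepsilon h\Big).$$

**Step 2: the hidden signs are unpredictable.** Let $S_c=\mathrm{sign}(Y_c^\circ)$. Let $\mathcal F$ be generated by the magnitudes $|Y_c^\circ|$ and all coordinates that are not hidden. Both $V$ and the set $J=\{c:Y_c\in\mathcal B\}$ are $\mathcal F$-measurable.

Under $\mathbb Q$, the copies are independent and have constant density on $\mathcal B$. So given $\mathcal F$, the signs $(S_c)_{c\in J}$ are independent and fair under $\mathbb Q$. The chain rule, subadditivity of entropy and Pinsker's inequality give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb E\sum_{c\in J}\mathrm{KL}\big(\mathbb P(S_c\in\cdot\mid\mathcal F)\,\|\,\mathrm{Unif}\{\pm1\}\big)\ge\frac12\,\mathbb E\sum_{c\in J}\mathbb E[S_c\mid\mathcal F]^2.$$

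Now $\varphi(Y_c)$ is $S_c$ times an $\mathcal F$-measurable factor, which is at most $1$ in size and vanishes for $c\notin J$. Combining this with Step 1 and taking the infimum over $h$,
$$\mathbb E\,\big\|\mathbb E[\varphi(Y)\mid\mathcal F]\big\|^2\le C\sqrt\varepsilon.$$

**Step 3: conclusion.** We have $|\varphi(Y_c)-\xi_c|^2\le C\min\{1,\|\Delta_c\|_2\}^2\le C\|\Delta_c\|_2^{1/2}$. By Jensen's inequality, $\mathbb E\|\varphi(Y)-\xi\|^2\le C\sqrt\varepsilon$. Hence $\mathbb E\|\mathbb E[\xi\mid\mathcal F]\|^2\le C\sqrt\varepsilon$. Since $V$ is $\mathcal F$-measurable, Cauchy–Schwarz finishes the proof. ∎

The lemma applies to the unchecked run. Take $Y=y-\bar y$ and $\Delta=y-y^\star=G(u-u^\star)$, and let $V$ be the input of agent $i$ in round $r$. The condition on $\Delta$ holds because $G^{[0]}=0$. The condition on $V$ holds because $r<\sigma_{il}$.

### 6.2 Proof of Theorem 2(b)

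Take $n=1$ and $\ell_t(v)=\|v-z_t\|^2$. A fixed rescaling at the end enforces Assumption 2. The default target is $z_t=0$.

At the check time, the adversary knows $y_\theta$, since it depends only on the noise and earlier inputs. Let $g$ be the unit vector along $y_\theta-y_\theta^\star$, or zero if they are equal. With constants $\Lambda_1,\Lambda_2$ chosen below, set
$$z_\theta=\frac m2\big(-\Lambda_1g,\ \ \Lambda_2\,\mathbb 1_{\theta=r}\,\xi\,\mathbf e_i\big),$$
where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^{d_u}$.

The best comparator does at least as well as the average of $M_1,\dots,M_q$. Their trajectories average to $v^\star$, so in every round

$$\ell_t(v_t)-\frac1q\sum_j\ell_t(v_t^{M_j})\ge\|v_t\|^2-R^2-2\langle z_t,v_t-v_t^\star\rangle. \tag{6.4}$$

Let $\varepsilon$ and $\varsigma^2=\mathbb EV^2$ refer to the unchecked run. The right side of (6.4) is bounded below. If $\varepsilon$ or $\varsigma$ is infinite, its expected sum over the episode is infinite, so assume both are finite.

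Sum (6.4) over the episode and take expectations. Of the terms $\|v_t\|^2$, keep only $V^2$ on the event $\theta=r$. By (6.3) and Lemma 6.1, the result is at least

$$\frac{\varsigma^2}m-mR^2+\Lambda_1\varepsilon+\Lambda_2\beta-\Lambda_2C_1\varepsilon^{1/4}\varsigma. \tag{6.5}$$

Set $\Lambda_2=(mR^2+2)/\beta$, $a=m\Lambda_2^2C_1^2/4$ and $\Lambda_1=a^2/4$. Two applications of AM–GM give
$$\Lambda_2C_1\varepsilon^{1/4}\varsigma\le\frac{\varsigma^2}m+a\sqrt\varepsilon\le\frac{\varsigma^2}m+\Lambda_1\varepsilon+1.$$
So (6.5) is at least $1$, whatever the seed and the past. With default losses in any final incomplete episode,
$$\mathbb E\,\mathrm{Regret}_T(\Pi)\ge\lfloor T/m\rfloor-mR^2.\qquad\blacksquare$$

## 7 Lower Bounds under Oblivious Losses

We keep the noise, episodes and check times of Section 6.1. The default loss is now zero.

### 7.1 Imitation Is Impossible

**Lemma 7.1.** *There is $\epsilon_0\in(0,1)$ such that the following holds for every $n$, every learner and every past. With probability at least $\epsilon_0/m$, the real run has $\|v_\theta-v_\theta^\star\|>\epsilon_0$.*

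*Proof.* Let $\mathcal E$ be the event that $\|v_s-v_s^\star\|\le\epsilon_0$ in every round of the unchecked run. Since $\theta$ is uniform and independent of that run, it suffices to show that $\mathbb P(\mathcal E^c)\ge\epsilon_0$. Suppose not.

Define $\Delta_s'=\Delta_s\mathbb 1\{\|\Delta_s\|\le\epsilon_0\}$ and $Y'=\Gamma e+\Delta'$. Let $V'$ be the round-$r$ rule of agent $i$, evaluated at the observations $Y'+\bar y$ and clipped entrywise to $[-R,R]$. Lemma 6.1 applies to $Y'$ and $V'$, with $\varepsilon\le m\epsilon_0$.

On $\mathcal E$ we have $Y'=Y$, and so $\|V'-V^\star\|\le\epsilon_0$. Off $\mathcal E$ we have $\|V'-V^\star\|\le2R$. Therefore
$$\beta=\mathbb E\langle\xi,V^\star\rangle\le C_1R(m\epsilon_0)^{1/4}+(1+2R)\epsilon_0.$$
This is false for a small enough constant $\epsilon_0$. ∎

*Proof of Theorem 3(b).* If a member of $\Pi$ lies outside $\mathcal S_\sigma$, then (6.1) holds with $q=1$. At check times use the loss $\|v-v_t^\star\|^2$, suitably rescaled. That member has zero loss. By Lemma 7.1, the learner's expected loss per episode is at least $\epsilon_0^3/m$ before rescaling. ∎

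### 7.2 Proof of Theorem 4(b)

We construct a polytope of responses for the $n$ copies. In a satisfiable instance it contains a member of $\Pi^n$. In an unsatisfiable instance all its points are close to $M_\star$, which no team can imitate.

A *label cover* instance is a bipartite graph on $\mathsf A\cup\mathsf B$, in which all vertices of $\mathsf A$ have the same positive degree, together with a map $\pi_{\mathsf{ab}}:\Sigma\to\Sigma$ for each edge. A labeling by $\Sigma$ satisfies the edge if $\pi_{\mathsf{ab}}$ sends the label of $\mathsf a$ to that of $\mathsf b$. The *value* is the largest fraction of edges that one labeling satisfies.

**Proposition 7.1 (Arora et al., 1998; Raz, 1998).** *For every $\gamma>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish value $1$ from value at most $\gamma$.*

Take $\gamma=\epsilon_0^2/(4qR^2)$. Let $P$ be the polytope of families $\mu$ of distributions on $\Sigma$, one for each vertex, such that $\pi_{\mathsf{ab}}$ maps $\mu_{\mathsf a}$ to $\mu_{\mathsf b}$ on every edge. If $P$ is empty, which linear programming detects, the value is not $1$. So assume $P\neq\emptyset$.

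Create one copy $c=(\mathsf a,\psi)$ for each $\mathsf a\in\mathsf A$ and each function $\psi:\Sigma\to[q]$. Thus $n=|\mathsf A|\,q^{|\Sigma|}$ is linear in $|\mathsf A|$. For $\mu\in P$, define
$$\lambda_c(j)=\sum_{\chi\in\Sigma}\mu_{\mathsf a}(\chi)\,\mathbb 1\{\psi(\chi)=j\},\qquad v_{t,c}(\mu)=\sum_{j=1}^q\lambda_c(j)\,v_{t,c}^{M_j}.$$

**Lemma 7.2.** *If the value is $1$, then for some $\mu\in P$, $v(\mu)$ is the trajectory of a member of $\Pi^n$. If the value is at most $\gamma$, then $\|v_t(\mu)-v_t^\star\|\le\epsilon_0/2$ for all $\mu\in P$ and all $t$.*

*Proof.* A satisfying labeling gives a family of point masses in $P$. Each $\lambda_c$ is then a point mass, which proves the first claim.

For the second, fix $\mu\in P$ and draw all labels independently from $\mu$. An edge is satisfied with probability $\|\mu_{\mathsf b}\|_2^2$. This is at least $\|\mu_{\mathsf a}\|_2^2$, because merging probabilities cannot decrease their sum of squares. By regularity, the average of $\|\mu_{\mathsf a}\|_2^2$ over $\mathsf A$ is at most $\gamma$.

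For a uniformly random $\psi$, the values $\psi(\chi)$ are independent. Hence
$$\mathbb E_\psi\sum_j\big(\lambda_{(\mathsf a,\psi)}(j)-1/q\big)^2=(1-1/q)\,\|\mu_{\mathsf a}\|_2^2.$$
By Cauchy–Schwarz,
$$\|v_t(\mu)-v_t^\star\|^2\le\frac{qR^2}n\sum_c\sum_j\big(\lambda_c(j)-1/q\big)^2\le qR^2\gamma=\epsilon_0^2/4.\qquad\blacksquare$$

At check times, use the oblivious loss
$$\ell_t(v)=\min_{\mu\in P}\|v-v_t(\mu)\|^2.$$
This is the squared distance to a convex set of norm at most $R$. It satisfies Assumption 2 after a rescaling independent of $n$, which only rescales $c_0$ below. Its value and gradient are computed by convex quadratic programming.

Put $c_0=\epsilon_0^3/(80m^2)$. Suppose that a learner has the guarantee in Theorem 4(b), and simulate it for $T=T(n)$ rounds.

* **Value $1$.** A comparator has zero loss, so the learner's expected total loss is at most $c_0T$. By Markov's inequality, its total loss is at most $4c_0T$ with probability at least $3/4$.
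* **Value at most $\gamma$.** By Lemmas 7.1 and 7.2, each episode costs at least $\epsilon_0^2/4$ with conditional probability at least $\epsilon_0/m$. The number of such episodes stochastically dominates $\mathrm{Bin}(\lfloor T/m\rfloor,\epsilon_0/m)$. For $T\ge T_0$, it is at least $\epsilon_0T/(4m^2)$ with probability at least $3/4$. The total loss is then at least $5c_0T$.

So the total loss distinguishes the two cases.

It remains to address precision. Given the learner's past inputs, every real number shown to it is a rational affine function of the uniform noise, with coefficients of polynomial length. Polynomially many random bits per noise variable therefore determine all the bits that it reads, except with exponentially small probability. The simulation takes randomized polynomial time, and Proposition 7.1 gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

Adding $\alpha\|v\|^2$ to every loss, for a constant $\alpha\le c_0/(2R^2)$, raises the comparator's loss by at most $c_0T/2$. Thus linear regret is also unavoidable for polynomial-time learners under smooth, strongly convex losses, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

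## 8 Analysis for Sparsity and Delay Patterns

### 8.1 Proof of Theorem 1

Call a pattern $\tau'$ *closed under $G$* if $KGK'\in\mathcal S_{\tau'}$ for all $K,K'\in\mathcal S_{\tau'}$. Testing operators with one nonzero entry shows that this is equivalent to

$$\tau'_{il'}\le\tau'_{il}+p_{lj}+\tau'_{jl'}\qquad\text{for all }i,j,l,l'. \tag{8.1}$$

Hence $\bar\tau$ is the largest closed pattern below $\tau$.

**Sufficiency.** If $\sigma\le\tau$, then $\Pi_\tau\subseteq\mathcal S_\tau\subseteq\mathcal S_\sigma$. Both maps in (3.1) preserve the linear space $\mathcal S_{\bar\tau}$. So $\mathrm{hull}(\Pi_\tau)\subseteq\mathcal S_{\bar\tau}$, which lies in $\mathcal S_\sigma$ when $\sigma\le\bar\tau$.

**Necessity.** Write $u=K_0y+u'$. Then $y=y^{K_0}+G_0u'$, where $G_0=\sum_k(GK_0)^kG$. Conversely, $G=\sum_k(-G_0K_0)^kG_0$. As $K_0\in\mathcal S_\tau$, a pattern below $\tau$ is closed under $G$ exactly when it is closed under $G_0$. So we may compute $\bar\tau$ from $G_0$.

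Let $H\in\mathcal S_\tau$ have finitely many nonzero taps. The extra input $u'=\epsilon Hy$ enters the $K_0$ loop as the disturbance $B_\star u'$. A Neumann series in the norm $\sum_k\rho^{-k}\|(\cdot)^{[k]}\|_{\mathrm{op}}$ shows that it changes $\Phi$ by $O(\epsilon)$. By Assumption 3, $K_0+\epsilon H\in\Pi_\tau$ for small $\epsilon>0$. If $\Pi_\tau\subseteq\mathcal S_\sigma$, then every such $H$ lies in $\mathcal S_\sigma$, and so $\sigma\le\tau$.

Now suppose that $\bar\tau_{il}<\sigma_{il}$. Among the shortest walks from $l$ to $i$, choose one with the fewest edges:
$$l=l_1\to j_1\to l_2\to\dots\to l_b\to j_b=i.$$
For each $a\le b$, give $H$ the entry $1$ in position $(j_a,l_a)$ at lag $\tau_{j_al_a}$. Let all its other entries be zero. The controller $K_0+\epsilon H$ plays $u'=Qy^{K_0}$, where
$$Q=\sum_k(\epsilon HG_0)^k\epsilon H.$$

The entry $Q_{il}^{[\bar\tau_{il}]}$ is a sum over shortest walks whose sensor-to-agent edges are among the $b$ chosen ones. Every cycle has positive length, so such a walk repeats no edge. By minimality of $b$, it uses all $b$ edges. It must use them in order of increasing distance from $l$. The walk is therefore unique, and the entry is a product of nonzero numbers. Hence $Q\notin\mathcal S_\sigma$.

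Mix the responses of $K_0$ and $K_0+\epsilon H$ with weights $1-\lambda$ and $\lambda$. The resulting controller is
$$K_0+\lambda Q(I+\lambda G_0Q)^{-1}.$$
Its taps are polynomials in $\lambda$, with linear coefficient $Q\notin\mathcal S_\sigma$. So it lies outside $\mathcal S_\sigma$ for some $\lambda\in[0,1]$. ∎

### 8.2 Proof of Theorem 5

**Known system.** We run the gradient method of Simchowitz, Singh and Hazan, with delay, on the box
$$\mathcal M=\{M\in\mathcal S_{\bar\tau}:\ |M_{il}^{[k]}|\le\kappa\rho^k\}\supseteq M(\Pi_\tau).$$
Use the squared norm $\sum_k\rho^{-k}\|M^{[k]}\|_{\mathrm F}^2$. Projection is entrywise clipping, and only the first $T$ taps matter. The diameter and the Lipschitz constants of the $f_t$ are $\mathrm{poly}$. Let $N_t$ be the projected subgradient iterates with step size $\eta$. Set $M_t=N_{t-D+1}$ and play $u_t=(M_ty^{\mathrm{nat}})_t$.

To see that this respects the network, fix $i$ and $t$. We show by induction on $s$ that agent $i$ can compute $(y_s^{\mathrm{nat}})^l$ whenever $s\le t-\bar\tau_{il}$.

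The agent sees $y_s^l$, since $\sigma\le\bar\tau$. It must subtract the effect of the inputs $u_{s'}^j$ with $s'\le s-p_{lj}$. Each of these is a known combination of values $(y^{\mathrm{nat}}_{s''})^{l'}$ with $s''\le s'-\bar\tau_{jl'}<s$. By (8.1), $s''\le t-\bar\tau_{il'}$, so the induction hypothesis applies.

We have $u_t=u_t^{M_t}$ and
$$y_t-y_t^{M_t}=\sum_kG^{[k]}\big((M_{t-k}-M_t)y^{\mathrm{nat}}\big)_{t-k},$$
whose norm is at most $\mathrm{poly}\cdot\eta$. By (5.4), the regret is at most $\mathrm{poly}\cdot(\eta^{-1}+D\eta T)$. Take $\eta=(DT)^{-1/2}$. This bound holds for every bounded realized sequence $y^{\mathrm{nat}}$, even one that depends on past inputs.

**Unknown system.** We may assume that $T\ge D$ and that $T$ exceeds a fixed $\mathrm{poly}$, since otherwise zero input meets the bound. Set $\epsilon=T^{-1/3}$ and $h=\lceil\log(d_u\kappa/\epsilon)/(1-\rho)\rceil$.

We identify the plant with large pulses, in the manner of Chen and Hazan (2021). The agents take turns, $h$ rounds apart, each playing one pulse of height $R_{\mathrm{nat}}/\epsilon$. The rescaled outputs give every entry of $G^{[1]},\dots,G^{[h]}$ to within $2\epsilon$: noise contributes at most $\epsilon$, and so do earlier pulses. After $D$ more rounds the estimates are common knowledge.

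Shrink each estimate toward zero by $2\epsilon$, stopping at zero, and set all later taps to zero. Call the result $\widehat G$, and let $E=G-\widehat G$. Entrywise, $|\widehat G|\le|G|$ and $|E|\le\min\{4\epsilon,|G|\}$. Hence

$$\sum_k\|E^{[k]}\|_{\mathrm{op}}\le\mathrm{poly}\cdot\epsilon\log T,\qquad\sum_k\rho^{-k/4}\|E^{[k]}\|_{\mathrm{op}}\le\mathrm{poly}\cdot\sqrt\epsilon. \tag{8.2}$$

The support of $\widehat G$ lies in that of $G$. So the closure of $\tau$ under $\widehat G$ is at least $\bar\tau\ge\sigma$. The agents can therefore run the known-system algorithm for the model $\widehat G$, with box parameters $\kappa'=2\kappa/(1-\rho^{3/4})$ and $\rho^{1/4}$. The model's Nature's y's are
$$\widehat y^{\mathrm{nat}}=y-\widehat Gu=y^{\mathrm{nat}}+Eu.$$

The pulses contribute at most $\mathrm{poly}$ to $Eu$. Later inputs satisfy $\|u_t\|\le\mathrm{poly}\cdot\max_{s\le t}\|\widehat y_s^{\mathrm{nat}}\|$. By (8.2) and induction, $\|\widehat y_t^{\mathrm{nat}}\|\le\mathrm{poly}$ for all $t$. It follows that
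$$\sum_t\|\widehat y_t^{\mathrm{nat}}-y_t^{\mathrm{nat}}\|\le\mathrm{poly}\cdot\epsilon T\log T.$$

A comparator with true response $M$ has response $\widehat M=(I+ME)^{-1}M$ in the model. By the second bound in (8.2), $\widehat M$ lies in the box. By the first, $\sum_k\|\widehat M^{[k]}-M^{[k]}\|_{\mathrm{op}}\le\mathrm{poly}\cdot\epsilon\log T$. So its total losses in the model and in the true system differ by at most $\mathrm{poly}\cdot\epsilon T\log T$.

Exploration and the next $h$ rounds cost at most $\mathrm{poly}\cdot(D+\epsilon^{-2}\log T)$. After that, the known-system analysis applies in the model, because $\widehat G$ has only $h$ nonzero taps. The total regret is at most
$$\mathrm{poly}\cdot\big(\sqrt{DT}+(\epsilon^{-2}+\epsilon T)\log T\big).\qquad\blacksquare$$

## 9 Concluding Remarks

With one controller, the convex hull of a benchmark class can always be implemented. With several, it may need links that no member of the class uses. We have shown that a learner needs those links too, if it is to be deterministic, to withstand adaptive losses, or (unless $\mathsf{NP}\subseteq\mathsf{BPP}$) to run in polynomial time. For sparsity and delay constraints, the slowest adequate network is found by a shortest-path computation.

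The results have three limitations. The upper bounds need all data to be pooled eventually, although the lower bounds also hold without pooling. The constants in Theorems 2–4 may be exponential in $D$, unlike those in Theorem 5. Finally, the lower bounds use time-varying losses, as the non-stochastic model allows, and make no claim about a single fixed quadratic cost.
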